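\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Chess-like games in which every pure stationary situation can be improved by many players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this note we ask how many players must be left dissatisfied in a finite
positional game with perfect information and no positions of chance, when
strategies are pure and stationary and all infinite plays form one outcome.
In the known three- and four-person games without Nash equilibria the answer is one.
We prove the following.
\begin{itemize}
\item[(i)] For every $k$ there is a game with $(k^2+7k-2)/2$ players and a fixed
initial position in which every strategy profile can be improved by at least $k$
different players, each acting alone.
\item[(ii)] Every $n$-person game has a profile such that, whatever the initial
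position, at most $\lceil n/2\rceil$ players can improve it. When one profile has to
serve all initial positions, this bound is sharp for every $n\ge2$.
\item[(iii)] If the directed cycles are pairwise disjoint and every directed path meets
at most $h$ of them, then $\lceil n/2\rceil$ can be replaced by $h$. With sufficiently
many players, this is sharp even for a fixed initial position.
\end{itemize}
For a fixed initial position, the worst case over all $n$-person games thus lies
between $\sqrt{2n}-9/2$ and $\lceil n/2\rceil$. Its exact order remains open.
\end{abstract}

\section{Introduction}
\label{s0}

Gurvich and Oudalov \cite{GO14} constructed a chess-like game that has no Nash
equilibrium (NE) in pure stationary strategies. Their proof is a table in which each
strategy profile is marked with the players who can improve it. Every entry has a
mark, but many entries have only one. The smaller example of \cite{BGMOV18} also has
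entries with a single mark. This suggests a question.

\begin{quote}
Can one always satisfy all the players of a chess-like game except one, or at least all
except a bounded number?
\end{quote}

We show that one cannot. We begin with the definitions.

A {\em chess-like game} with the players $I=\{1,\ldots,n\}$ is played on a finite
directed graph (digraph) $G=(V,E)$, whose vertices are {\em positions} and whose edges
are {\em moves}. A position without moves is a {\em terminal}. Every other position is
controlled by one of the players. The {\em outcomes} are the terminals and one more
outcome $c$, shared by all infinite plays. Each player has a strict linear
{\em preference} over the outcomes. We will sometimes refer to the following condition.
\begin{itemize}
\item[(C)] Every player ranks $c$ last.
\end{itemize}

A (pure stationary) {\em strategy} of a player selects one move in each position that he
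controls. A strategy profile, or {\em situation}, $s$ thus selects a successor $s(v)$
of every non-terminal position $v$. Following $s$ from $v$ we obtain a {\em play},
which either ends in a terminal or runs forever around a directed cycle (dicycle).
Denote its outcome by $g(s,v)$.

Let $U(s,v)$ be the set of players who {\em can improve} $s$ from $v$, that is, who can
get a better outcome of the play from $v$ by changing only their own strategy.
We define the {\em deficiency} of a game with initial position $v_0$, and its
{\em uniform deficiency}, by
\[
\delta=\min_s |U(s,v_0)|,\qquad \delta^*=\min_s\max_{v\in V}|U(s,v)|.
\]
Clearly $\delta\le\delta^*$. The game has a NE if and only if $\delta=0$. It has a
{\em subgame perfect} NE, that is, a situation which is a NE from every position, if and
only if $\delta^*=0$. Our main result is that $\delta$ is unbounded.

\begin{theorem}
\label{t1}
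For every $k\ge1$ there is a chess-like game with $(k^2+7k-2)/2$ players and
$\delta\ge k$. Hence, for every $n\ge3$ there is an $n$-person chess-like game with
$\delta>\sqrt{2n}-9/2$.
\end{theorem}

The examples of \cite{GO14,BGMOV18} have one dicycle each. The next theorem explains
why their deficiency is one.

\begin{theorem}
\label{t2}
If the dicycles of a chess-like game are pairwise vertex-disjoint and every directed
path meets at most $h$ of them, then $\delta\le\delta^*\le h$. For every $h\ge1$ there
is such a game, with $O(3^h)$ players, for which $\delta=h$.
\end{theorem}

For the uniform deficiency we find the exact worst case for every number of players.

\begin{theorem}
\label{t3}
Every $n$-person chess-like game has $\delta^*\le\lceil n/2\rceil$. For every $n\ge2$,
equality holds for some $n$-person game satisfying {\rm (C)}.
\end{theorem}

\begin{remark}
\label{r1}
One might try to prove Theorem \ref{t1} by replacing the terminals of a NE-free game
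with copies of the same game, played by new players. The result has a NE: let the play
cycle in the top game and in every copy (compare \cite[Proposition 3]{BGMOV18}).
To prevent this, some players must be able to leave many dicycles in succession. But
then we could give up on one such player and use him to break all these dicycles. The
construction has to avoid both obstacles.
\end{remark}

Given a situation $s$ and a player $i$, let $G_i(s)$ be the digraph formed by the moves
of $s$ and all moves from the positions of $i$. We say that $i$ {\em can reach} a
position $w$ from $v$ if $G_i(s)$ has a directed path from $v$ to $w$, and that he can
reach $c$ if it has a directed path from $v$ to one of its dicycles. A player who can
reach $w$ can also reach the outcome $g(s,w)$. A path to a terminal or to a dicycle can
be chosen so that a stationary strategy realizes it. Hence we have two facts, which will
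be used throughout.
\begin{itemize}
\item Player $i$ belongs to $U(s,v)$ if and only if he can reach from $v$ an outcome
that he prefers to $g(s,v)$.
\item If the play from $v$ passes through $w$, then $U(s,w)\subseteq U(s,v)$.
\end{itemize}

For sets of outcomes, a chain such as $X>Y>Z$ means that every outcome of an earlier set
is preferred to every outcome of a later one. Partially specified preferences may be
completed in any way.

\section{The main example}
\label{s1}

\subsection{The gate}

Take a nonempty set $R$ of players, called {\em runners}, and two more players, the
{\em announcer} $p$ and the {\em keeper} $q$. Order $R$ cyclically and let $i^+$ be the
runner that follows $i$. A {\em gate} consists of the positions and moves listed in
Table \ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|}
\hline
position & controlled by & moves to\\
\hline
$z_i$ & $p$ & $u_i,\ w_i$\\
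$u_i$ & $i$ & $x_i,\ d_i$\\
$x_i$ & $i$ & $w_i,\ t$\\
$w_i$ & $q$ & $x_{i^+},\ a$\\
$t$ & $p$ & $b$ and all $d_r$, $r\in R$\\
\hline
\end{tabular}
\caption{The gate has four positions $z_i,u_i,x_i,w_i$ for each $i\in R$ and one
position $t$. The positions $z_i$ are its {\em entries}. The {\em exits} $a$, $b$, $d_i$
are positions outside the gate, and need not be terminals. The gate has a unique
dicycle, which passes through all $x_i$ and $w_i$.}
\label{tab}
\end{table}

With one runner, and with $t$ replaced by $b$, this is the digraph of the three-person
example of \cite{BGMOV18}. The additional runners and the position $t$ serve to deal
with the outcome $c$, inside the gate and beyond its exits.

Suppose that a game contains a gate and that no directed path leads from an exit back
to the gate. Let $A$, $B$, and $D$ be the sets of terminals to which there is a directed
path from $a$, from $b$, and from at least one $d_i$, respectively. We require the
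preferences
\begin{equation}
\label{pref}
p:\ c>B>D>A;\qquad q:\ c>A>B;\qquad i\in R:\ A>D>B.
\end{equation}
For a situation $s$, we also require that the announcer be free to change the entry, in
the following sense.
\begin{itemize}
\item[$(*)$] For every $r\in R$, player $p$ can reach from $v_0$ either $z_r$ or an
outcome that he prefers to every outcome of $A$.
\end{itemize}

\begin{lemma}
\label{gate}
Assume {\rm (\ref{pref})} and $(*)$. Suppose that the play of $s$ from $v_0$ enters the
gate at $z_i$ and ends in a terminal. Then either $p$ or $q$ can improve $s$ from $v_0$,
or the play leaves the gate through $b$ or $d_i$ and runner $i$ can improve $s$ from $v_0$.
\end{lemma}

\begin{proof}
We distinguish four cases according to the move by which the play leaves the gate.

{\em Case 1: a move $(w_l,a)$.} The outcome is in $A$. If $s(x_r)=w_r$ for all $r\in R$,
then $q$ can reach $c$ and improves. Otherwise, $s(x_r)=t$ for some $r$. By $(*)$, we
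may assume that $p$ can reach $z_r$, and hence $u_r$. If $s(u_r)=d_r$, he can reach
$g(s,d_r)\in D\cup\{c\}$. If $s(u_r)=x_r$, he can reach $t$ and then
$g(s,b)\in B\cup\{c\}$. In both cases $p$ improves.

{\em Case 2: the move $(t,b)$.} The outcome is in $B$. If the play visits some $w_l$,
then $q$ can reach $g(s,a)\in A\cup\{c\}$ and improves. Otherwise, the play goes through
$z_i,u_i,x_i,t,b$, so both $i$ and $p$ can reach $d_i$. If $g(s,d_i)=c$, then $p$
improves. If $g(s,d_i)\in D$, then $i$ improves.

{\em Case 3: a move $(t,d_l)$.} The outcome is in $D$. Player $p$ can reach
$g(s,b)\in B\cup\{c\}$ and improves.

{\em Case 4: the move $(u_i,d_i)$.} The outcome is in $D$. Both $p$ and $i$ can reach
$w_i$, the former from $z_i$ and the latter through $x_i$. If the play of $s$ from $w_i$
visits $t$, then $p$ can reach $g(s,b)$ and improves. Otherwise,
$g(s,w_i)\in A\cup\{c\}$. If this outcome is $c$, then $p$ improves. If it is in $A$,
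then $i$ improves.
\end{proof}

Thus, unless $p$ or $q$ is dissatisfied, the entry names a dissatisfied runner. We will
let the play pass through several gates and have all the entries announced beforehand,
beginning with the gate that is visited last. A runner who has been named is excluded
from the gates whose entries are announced later. In this way different gates name
different runners.

\subsection{The game}

Let $\Pi=((p_1,q_1),\ldots,(p_m,q_m))$ be a list of $m\ge1$ announcer--keeper pairs, and
let $R$ be a set of at least $m$ runners. All these players are distinct. A {\em word} is
a sequence of distinct runners, possibly empty.

The {\em skeleton} of $(\Pi,R)$ contains, for each $j=1,\ldots,m$ and each word $\sigma$
of length $j-1$,
\begin{itemize}
\item a position $y_\sigma$ controlled by $p_j$, and
\item a gate $H_\sigma$ of {\em level} $j$, whose announcer is $p_j$, whose keeper is
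$q_j$, and whose runners are the members of $R$ that do not occur in $\sigma$.
\end{itemize}
For a runner $i$ of $H_\sigma$, denote the entry $z_i$ of $H_\sigma$ by $z(\sigma i)$.
For each such $i$ there is a move from $y_\sigma$, which leads to $y_{\sigma i}$ if $j<m$
and to $z(\sigma i)$ if $j=m$. We say that this move {\em names} $i$. The initial
position is $y_\emptyset$. After $m$ moves the play of a situation arrives at a position
$z(i_1\ldots i_m)$, and we say that the situation {\em announces} the word $i_1\ldots i_m$.

We now define a game $\Gamma(\Pi,R)$ by induction on $m$. Throughout the induction the
set of all players is fixed, although some of them may control no position in a given
game. All announcers and keepers rank $c$ first, and all runners rank $c$ last.

For $m=0$ the game is a single terminal. For $m\ge1$, let $\Pi-j$ be the list $\Pi$ with
its $j$th pair deleted. Take the skeleton of $(\Pi,R)$ and define the exits of each gate
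$H_\sigma$ of level $j$ as follows.
\begin{itemize}
\item The exit $b$ is $z(\sigma)$ if $j>1$, and a new terminal $b_0$ if $j=1$.
\item The exit $a$ is the initial position of a new copy of $\Gamma(\Pi-j,R)$.
\item The exit $d_i$ is the initial position of a new copy of
$\Gamma(\Pi-j,R\setminus\{i\})$.
\end{itemize}
Let $A_j$ be the set of terminals of all copies attached at the exits $a$ of the gates of
level $j$, and define $D_j$ in the same way for the exits $d_i$. Within each copy the
players keep their preferences. In addition, every player other than $p_1,\ldots,p_m$ has
\[
A_m>D_m>A_{m-1}>D_{m-1}>\cdots>A_1>D_1>b_0,
\]
while $p_j$ has
\[
\{\mbox{all terminals outside } A_j\cup D_j\}>D_j>A_j .
\]

\subsection{Counting the players who can improve}

In the next two lemmas, all plays begin at the initial position of $\Gamma(\Pi,R)$.

\begin{lemma}
\label{terminal}
If the play of $s$ ends in a terminal, then at least $m$ of the players listed in $\Pi$
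and $R$ can improve $s$.
\end{lemma}

\begin{proof}
We use induction on $m$, the case $m=0$ being trivial. Let $s$ announce $i_1\ldots i_m$.
The play visits gates of levels $m,m-1,\ldots$ until it arrives at $b_0$ or enters an
attached copy. If it visits level $j$, then it enters $H_\sigma$, where
$\sigma=i_1\ldots i_{j-1}$, at $z(\sigma i_j)$. Let us check that Lemma \ref{gate} applies
to this gate.

No path returns to $H_\sigma$ from its exits. We have $A\subseteq A_j$, $D\subseteq D_j$,
and $B\subseteq\{b_0\}\cup\bigcup_{l<j}(A_l\cup D_l)$, so (\ref{pref}) holds. To check
$(*)$, take a runner $r$ of $H_\sigma$. The play passes through $y_\sigma$. Let $p_j$ name
$r$ there, and follow $s$ afterwards. This walk arrives at $z(\rho)$ for a word $\rho$ of
length $m$ that begins with $\sigma r$. Each time it takes an exit $b$, the last letter of
the word is dropped. Hence it arrives at $z(\sigma r)$, unless it cycles in a gate of level
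$l>j$ or enters a copy attached at such a level. In these two cases its outcome is in
$\{c\}\cup A_l\cup D_l$, and $p_j$ prefers it to all of $A_j$. This proves $(*)$.

Suppose that the play ends in $b_0$. Then it visits all $m$ levels, and by Lemma \ref{gate}
each triple $\{p_j,q_j,i_j\}$ contains a player who can improve. These $m$ triples are
disjoint.

Suppose now that the play leaves a gate of level $j$ for an attached copy
$\Gamma(\Pi-j,R')$. By induction, at least $m-1$ of the players listed in $\Pi-j$ and $R'$
can improve. Lemma \ref{gate} supplies a further player. Either he is $p_j$ or $q_j$, who do
not occur in $\Pi-j$, or he is $i_j$ and the copy is attached at $d_{i_j}$, so that
$i_j\notin R'$.
\end{proof}

Set $\lambda_0=0$ and $\lambda_m=m(m+1)/2-1$ for $m\ge1$. Then $\lambda_1=0$ and
$\lambda_m=\lambda_{m-1}+m$ for $m\ge2$.

\begin{lemma}
\label{cyclic}
In every situation, all but at most $\lambda_m$ runners of $R$ can reach a terminal.
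\end{lemma}

\begin{proof}
Again we use induction, and the case $m=0$ is trivial. Let $s$ announce $i_1\ldots i_m$.
Consider the route that follows $s$ with one exception: whenever $s$ would keep it forever
on the dicycle of a gate, it jumps to the position $t$ of this gate and follows $s$ from
there. Stop the route when it arrives at $b_0$ or at the initial position of an attached
copy, and call its endpoint $e$.

Every $r\in R\setminus\{i_1,\ldots,i_{m-1}\}$ is a runner of all the gates on this route, so
he can make each jump by the move $(x_r,t)$. Thus, all these runners can reach the same
position $e$.

If $m=1$, then $e$ is a terminal and all runners can reach it. Let $m\ge2$. If $e=b_0$,
there are at most $m-1\le\lambda_m$ exceptions. Otherwise, $e$ is the initial position of a
copy whose set of runners omits at most one member of $R$. By induction, the number of
exceptions is at most $(m-1)+1+\lambda_{m-1}=\lambda_m$.
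\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
Take $\Gamma(\Pi,R)$ with $m=k$ and $|R|=\lambda_k+k$. It has
$\lambda_k+3k=(k^2+7k-2)/2$ players. If the play of a situation ends in a terminal, then at
least $k$ players can improve by Lemma \ref{terminal}. If its outcome is $c$, then at least
$k$ runners can reach a terminal by Lemma \ref{cyclic}, and they all prefer it to $c$. Hence
$\delta\ge k$.

Given $n\ge3$, take the largest $k$ with $(k^2+7k-2)/2\le n$, and add players who control no
positions. By the maximality of $k$, we have $2n<k^2+9k+6<(k+9/2)^2$.
\end{proof}

\section{Two sharp bounds}
\label{s2}

\subsection{Games with disjoint dicycles}

\begin{proof}[Proof of Theorem \ref{t2}]
{\em The upper bound.} A dicycle that no move leaves can be contracted to a terminal with
outcome $c$. On every other dicycle, {\em mark} one position that has a move leaving the
dicycle. Keep this move and delete all other moves from the marked position. The resulting
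digraph $G'$ is acyclic.

We define a situation $s$ by working backward through $G'$. Once the play from $v$ is
defined, let $L(v)$ be the set of players who control the marked positions on it. This play
is a directed path, so $|L(v)|\le h$. At a marked position there is only one move. At an
unmarked position of player $i$, choose a successor $w$ with $i\in L(w)$ if there is one.
Otherwise, choose a successor $w$ for which $g(s,w)$ is best for $i$.

We claim that $U(s,v)\subseteq L(v)$. Let $i\notin L(v)$, and let $(v,w)$ be an edge of
$G_i(s)$. If $i$ does not control $v$, then $w=s(v)$. If he does, then $v$ is unmarked and no
successor $w'$ of $v$ has $i\in L(w')$, since otherwise $i\in L(v)$. So $s(v)$ was chosen by
the second rule. In both cases $(v,w)$ is an edge of $G'$, we have $i\notin L(w)$, and $g(s,w)$
is no better for $i$ than $g(s,v)$. By induction, every walk from $v$ in $G_i(s)$ stays in
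$G'$ and leads to no outcome better for $i$ than $g(s,v)$. The claim follows, and
$\delta^*\le h$.

\smallskip

{\em Sharpness.} Take the complete ternary tree with $3^h$ leaves, and label the three
children of each inner node by $a$, $b$, $d$. Number the $m=(3^h-1)/2$ inner nodes by
$1,\ldots,m$ so that children precede their parents. The leaves will be the terminals.

Take the skeleton of $(\Pi,R)$ with $m$ pairs and $|R|=m-1+h$. For a gate $H_\sigma$ with
$\sigma=i_1\ldots i_{j-1}$, the exit $a$ is determined by the $a$-child of node $j$. If this
child is a leaf, the exit is that leaf. If it is an inner node $l$, the exit is
$z(i_1\ldots i_l)$. In the same way, the $b$-child determines the exit $b$, and the $d$-child
determines all exits $d_i$, which now coincide. The levels of the gates met by a directed
path follow a branch of the tree, so the path meets at most $h$ dicycles.

Announcers and keepers rank $c$ first, and runners rank it last. Keepers and runners order
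the leaves lexicographically, with $a>d>b$. The announcer $p_j$ puts the leaves of the
$a$-subtree of node $j$ last, and those of its $d$-subtree just above them. Then
(\ref{pref}) holds for every gate.

Let $s$ announce $i_1\ldots i_m$. Condition $(*)$ holds for each gate $H_\sigma$ on the play,
where $\sigma=i_1\ldots i_{j-1}$. Indeed, let $p_j$ name $r$ at $y_\sigma$, and follow $s$
afterwards. If this walk visits level $j$, it does so at $z(\sigma r)$. If not, its outcome is
$c$ or a leaf that is not below node $j$, and $p_j$ prefers it to all of $A$.

A play that ends in a terminal visits $h$ different levels $j$. By Lemma \ref{gate}, each of
the corresponding disjoint triples $\{p_j,q_j,i_j\}$ contains a player who can improve. If
the play cycles, then each of the $h$ runners outside $\{i_1,\ldots,i_{m-1}\}$ can reach a
terminal by jumping to $t$ whenever necessary, as in Lemma \ref{cyclic}. Hence $\delta\ge h$.
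\end{proof}

\subsection{One situation for all initial positions}

Let $G_\ell$ be the digraph with positions $v_1,\ldots,v_\ell$, terminals $a_1,\ldots,a_\ell$,
and moves $(v_j,v_{j+1})$ and $(v_j,a_j)$, where indices are taken modulo $\ell$. A {\em ring}
for a set $M$ of players is a game on some $G_\ell$, played by $M$, which satisfies (C), has no
subgame perfect NE, and in which every member of $M$ controls a position. For two and three
players, the rings below are those of \cite{BEGM12}; see also \cite{GO14}.

\begin{lemma}
\label{ring}
There is a ring for every set $M$ with $|M|\ge2$.
\end{lemma}

\begin{proof}
In a subgame perfect NE $s$ of a game on $G_\ell$, for every $j$,
\begin{equation}
\label{local}
g(s,v_j)\mbox{ is the better of $a_j$ and $g(s,v_{j+1})$ for the player at $v_j$.}
\end{equation}
We choose preferences for which no situation satisfies (\ref{local}).

For $|M|=2$, take $\ell=6$. One player controls the odd positions and the other the even
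ones, and their preferences are, respectively,
\[
a_6>a_5>a_2>a_1>a_3>a_4>c,\qquad a_3>a_2>a_6>a_4>a_5>a_1>c.
\]
Apply (\ref{local}) for $j=6,5,\ldots,1$. Starting from $g(s,v_1)\in\{a_2,a_3\}$ we get
$g(s,v_1)=a_1$, and starting from any other value we get $g(s,v_1)=a_2$. Both are
contradictions.

For $|M|\ge3$, give one of $v_1,\ldots,v_{|M|}$ to each player. If $|M|$ is odd, take
$\ell=|M|$. If it is even, take $\ell=|M|+3$ and give the last three positions to the players
at $v_1,v_2,v_3$, in this order. Let the player at $v_j$ have $a_{j+1}>a_j>a_{j+2}$ and rank
$c$ last. These requirements are consistent, since the two triples of a player with two
positions are disjoint.

Assume (\ref{local}). By (C), some position moves to its terminal. If $v_{j+2}$ does so, then
$g(s,v_{j+1})=a_{j+2}$ and $g(s,v_j)=a_j$. Thus $v_j$ moves to its terminal and $v_{j+1}$ does
not. Such an alternation is impossible because $\ell$ is odd.
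\end{proof}

Call a finite nonempty set {\em $n$-ordered} if it carries $n$ linear orders, one for each
player. We need a standard property of lexicographic powers.

\begin{lemma}
\label{ramsey}
For every $n$-ordered set $Y$ and every $r\ge1$, there is an $n$-ordered set $X$ such that
every coloring of $X$ with $r$ colors has a monochromatic subset isomorphic to $Y$.
\end{lemma}

\begin{proof}
Take $X=Y^r$, extend each order lexicographically, and use induction on $r$. The case $r=1$ is
clear. If every set $\{y\}\times Y^{r-1}$ contains a point of the last color, choose one such
point from each. Otherwise, one of these sets uses only $r-1$ colors, and the induction
hypothesis applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t3}]
{\em The upper bound.} Fix $J\subseteq I$ with $|J|=\lceil n/2\rceil$. Build a set $W$ by
starting from the terminals and adding, as long as possible, either a position controlled by
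$J$ that has a move into $W$, or a position controlled by $I\setminus J$ all of whose moves
lead into $W$.

At each position of $J$ in $W$, fix the move that caused it to be added. What remains on $W$ is
an acyclic game of the players $I\setminus J$, none of whose moves leaves $W$. Define $s$ on $W$
by backward induction. Then $U(s,v)\subseteq J$ for $v\in W$.

Every position outside $W$ has a move that stays outside $W$. Let $s$ choose such a move. For
$v\notin W$ we have $g(s,v)=c$, and a player of $J$ can reach no other outcome, since he has no
move into $W$. Hence $U(s,v)\subseteq I\setminus J$ for $v\notin W$.

\smallskip

{\em Sharpness.} Let $k=\lceil n/2\rceil$. For $m=0,\ldots,k$ we construct a game $\Delta_m$ with
the players $I$ that satisfies (C) and has the following property.
\begin{itemize}
\item[$(P_m)$] For every situation $s$ with $\max_v|U(s,v)|<k$, there is a position $v$ such
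that $g(s,v)\ne c$ and $|U(s,v)|\ge m$.
\end{itemize}
Property $(P_k)$ implies $\delta^*\ge k$. For $\Delta_0$, take a single terminal.

Suppose that $\Delta_m$ is given and $m<k$. For each $m$-element set $K\subseteq I$ we have
$|I\setminus K|\ge\lfloor n/2\rfloor+1\ge\max(k,2)$, so we can fix a ring $Q_K$ for
$I\setminus K$. Let $Y$ be the disjoint union of the terminal sets of these rings. Make it
$n$-ordered so that, on the terminals of $Q_K$, the order of each $i\notin K$ is his preference
in $Q_K$. Take $X$ from Lemma \ref{ramsey} with $r=\binom nm$.

The game $\Delta_{m+1}$ contains a copy $\Delta^x$ of $\Delta_m$ for each $x\in X$. Each player
keeps his preference within a copy, compares terminals of different copies by his order on $X$,
and ranks $c$ last. Next, consider each $K$, with $Q_K$ played on $G_\ell$, and each sequence
$e_1,\ldots,e_\ell$ of positions, possibly terminal, in distinct copies $\Delta^x$. For each such
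choice add a new copy of $Q_K$ in which $a_j$ is replaced by $e_j$ for every $j$.

Let $s$ be a situation with $\max_v|U(s,v)|<k$. By $(P_m)$, each $\Delta^x$ has a position $e^x$
with $g(s,e^x)\ne c$ and an $m$-element set $K^x\subseteq U(s,e^x)$. Color $x$ by $K^x$. By Lemma
\ref{ramsey}, some copy of $Y$ has a single color $K$. Let $x_1,\ldots,x_\ell$ be its points that
correspond to the terminals $a_1,\ldots,a_\ell$ of $Q_K$. Consider the copy of $Q_K$ attached to
$e^{x_1},\ldots,e^{x_\ell}$.

If $s$ left the dicycle of this ring nowhere, then all players of $I\setminus K$ could improve
from any of its positions. This is impossible, since $|I\setminus K|\ge k$. So the play from each
position $v$ of the dicycle passes through some $e^{x_j}$, whence $g(s,v)\ne c$ and
$K\subseteq U(s,v)$. The players of $I\setminus K$ order the outcomes $g(s,e^{x_j})$ exactly as
they order the terminals $a_j$ in $Q_K$. As $Q_K$ has no subgame perfect NE, one of them can
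improve from some position $v$ of the dicycle. Then $|U(s,v)|\ge m+1$, which proves $(P_{m+1})$.
\end{proof}

\begin{remark}
The upper bound fails for the backgammon-like games, in which positions of chance are allowed
and players maximize their expected payoffs. There the worst deficiency is $n-1$ for every
$n\ge2$. It is at most $n-1$ because one player can always play a best response. Conversely, take
a two-person ring for each pair of players, with payoffs that agree with its preferences and
are $0$ at $c$. Let an initial position of chance lead to every non-terminal position with
positive probability. In any situation, {\rm (\ref{local})} fails at some position of each ring.
Switching the move there improves, for the player who controls it, all plays through this
position and changes no other play. So at least one player in every pair can improve.
\end{remark}

\section{Open ends}
\label{s3}

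Let $\delta(n)$ be the largest deficiency of an $n$-person chess-like game with a fixed initial
position. Theorems \ref{t1} and \ref{t3} give
\[
\sqrt{2n}-9/2<\delta(n)\le\lceil n/2\rceil ,
\]
and we have not been able to close this gap. The quadratic number of players in Theorem
\ref{t1} comes from Lemma \ref{cyclic}: each attached copy starts with a new announcement, which
may exclude new runners. Is $\delta(n)=o(n)$?

\smallskip

Two-person chess-like games always have a NE \cite{BG03}. By fixing the strategies of all other
players, we get $\delta(n)\le n-2$ for $n\ge2$, so that $\delta(3)=1$. Theorem \ref{t1} gives
$\delta(8)\ge2$. The least $n$ with $\delta(n)\ge2$ therefore lies between $4$ and $8$.

\smallskip

The extremal games of Theorem \ref{t3} satisfy (C), but those of Theorems \ref{t1} and \ref{t2}
do not, since the announcers and keepers rank $c$ first. Is $\delta$ bounded on the games that
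satisfy (C)? It is conjectured in \cite{BGM25} that $\delta=0$ for all of them, and the opposite
is conjectured in \cite{GO14,BGMOV18}. Our results do not decide between these conjectures.

\section{Related results on Nash-solvability}
\label{s4}

The earlier results on chess-like games that we know of concern whether $\delta$ or $\delta^*$
vanishes. We recall the closest ones and indicate what we have borrowed.

\subsection{Games with equilibria}

On acyclic digraphs, the backward induction of Kuhn \cite{Kuh53} and Gale \cite{Gal53} gives
$\delta^*=0$. Boros and Gurvich \cite{BG03} proved that $\delta=0$ for two players. Their proof
splits the positions according to which side can force a given set of outcomes. The upper bound
in Theorem \ref{t3} combines this standard partition, applied to two coalitions, with backward
induction.

Boros, Gurvich, and Makino \cite{BGM25} proved that $\delta=0$ when each player controls only one
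position, and also when (C) holds and there are at most three terminals. For the first result
they delete moves to destroy dicycles and then apply backward induction. The upper bound in
Theorem \ref{t2} begins in the same way, and the sets $L(v)$ take care of the players who control
several positions.

\subsection{Games without equilibria}

Games with $\delta^*\ge1$ were given in \cite{AGH10} and, under (C), in \cite{BEGM12}. The first
game with $\delta\ge1$ is the four-person game of \cite{GO14}. The number of players was reduced to
three in \cite{BGMOV18}, and our gate extends that example. The case $k=1$ of Theorem \ref{t1} is
essentially that example, while the cases $k\ge2$ appear to be new.

More recently, Alluwaym, Main, and Schewe \cite{AMS26} studied the related games with
reachability and safety objectives. They showed that stationary subgame perfect equilibria
always exist there if randomization is allowed, but may fail to exist in pure strategies.

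\end{document}
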